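\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{coro}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}

\renewcommand{\P}{\mathsf{P}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\rem}{\mathsf{Rem}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\sums}{\sum_{\bar s_{(t+1):k}}}

\title{A short proof of the von Mises expansion for modified treatment
  policies that depend on past natural treatment values}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  A longitudinal modified treatment policy may use the whole sequence
  of natural treatment values, as is needed to describe a delay in
  treatment. Doubly robust estimation of its effect rests on a
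  conditional von Mises expansion due to D\'iaz, Williams,
  Morzywo{\l}ek and Rudolph, who prove it by deriving a recursion for
  the error of the sequential regressions and iterating it over time.
  This paper gives a proof in which no error has to be propagated. We
  add the integrand of the remainder to the estimating function before
  taking any expectation. After one cancellation, the sum equals the
  true regression plus weighted residuals with conditional mean zero.
  The argument covers every timepoint, arbitrary working models, and
  finite or countable treatment supports, and it needs no bounds on
  the outcome or the weights. We also deduce the efficient influence
  function.
\end{abstract}

\section{Introduction}

Modified treatment policies define causal effects by altering the
treatment that a unit would otherwise have received, known as its
natural value \citep{diaz2012,haneuse2013,richardson2013,young2014}.
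In longitudinal studies, \citet{diaz2023} constructed efficient
estimators for policies that use the current natural value.
\citet{diaz2026} extended them to policies that also use earlier
natural values, such as postponing a treatment or withholding it the
first time it is indicated.

The main result of \citet{diaz2026}, their Theorem~2, is a conditional
von Mises expansion. It expresses the bias of a pseudo-outcome exactly,
as a sum over timepoints of products of two nuisance errors. Their
results on sequential double robustness, efficiency and asymptotic
normality rely on it. Its proof begins with a change of measure. It
then establishes a three-term relation between the regression errors
at consecutive times, verified through five auxiliary identities, and
substitutes this relation into itself up to the end of follow-up.
Analogous expansions for narrower classes of interventions appear in
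\citet[Lemma~1]{luedtke2017}, \citet[Lemma~1]{diaz2023}, and
\citet[Lemma~2]{rotnitzky2017}, the last proved by backward induction.
\citet[Lemma~1]{chernozhukov2022} give a mixed bias formula for general
nested regressions. That formula is unconditional and involves the
errors of cumulative weights, so its remainder has a different form.

We show that the relation between consecutive errors and its iteration
can both be dropped. The pseudo-outcome plus the integrand of the
remainder is, observation by observation, the true regression plus a
sum of martingale differences, and the theorem is the expectation of
this identity. The ingredients are familiar. The residuals are built
from the augmented inverse probability weighting correction of
\citet{robins1994}, and they are centered by the change of measure
that \citet{diaz2026} also use, which we reprove. At the true nuisance
parameters our identity is the usual decomposition of a longitudinal
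influence function \citep[e.g.,][]{vanderlaan2012}. The closest
argument we know is that of \citet[Lemma~1]{munos2016}, for a known
target policy in a Markov decision process. They shift a summation
index in an expected return, evaluate it at the working and at the
true value function, invoke a fixed-point property, and subtract. We
use the same shift of index, but only once and before any expectation
is taken. Our contribution is the proof; the expansion itself is due
to \citet{diaz2026}.

\section{Notation and definition of causal effects}\label{sec:nota}

We keep the notation of \citet{diaz2026}. An observation is
$Z=(L_1,A_1,\ldots,L_\tau,A_\tau,Y)\sim\P$, with covariates $L_k$,
discrete treatments $A_k$, and outcome $Y=L_{\tau+1}$. Write
$\bar s_k=(s_1,\ldots,s_k)$, $\bar s_{j:k}=(s_j,\ldots,s_k)$, and
$H_k=(\bar A_{k-1},\bar L_k)$, so that $H_{\tau+1}=Z$. We fix the
conditional mass function $g_k(\cdot\mid h_k)$ of $A_k$ given $H_k$
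and a conditional distribution of $L_{k+1}$ given $(A_k,H_k)$, and we
compute all conditional expectations from these kernels. The symbols
$\bar s_0$, $A_0$, $H_0$ and $A_{\tau+1}$ are empty. A sum over the
empty sequence $\bar s_{(t+1):t}$ has one term, and a term with a zero
indicator or weight is read as zero.

A policy is a sequence of known functions $d_k(\bar s_k,h_k)$. At time
$k$, a unit whose history under the policy is $h_k$ produces a natural
treatment value $s_k$ and is instead given $a_k=d_k(\bar s_k,h_k)$. The
history records the assigned values, while $\bar s_k$ records the
natural ones. The causal parameter is the mean outcome under this
process.

\section{Identification of causal effects}\label{sec:iden}

Starting from $q_{\tau+1}=Y$, define the sequential regressions
\begin{align}
  m_k(\bar s_k,a_k,h_k)
  &=\E\{q_{k+1}(\bar s_k,A_{k+1},H_{k+1})\mid A_k=a_k,H_k=h_k\},
    \label{eq:m}\\
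  q_k(\bar s_{k-1},s_k,h_k)
  &=m_k\{\bar s_k,d_k(\bar s_k,h_k),h_k\},\label{eq:q}
\end{align}
for $k=\tau,\ldots,1$, and let $\theta=m_0=\E\{q_1(A_1,H_1)\}$. These
integrals are understood to converge absolutely. We say that
\emph{positivity} holds if, when the policy is run with the kernels of
$\P$, the assigned treatments satisfy $g_k(a_k\mid h_k)>0$ almost
surely. Under positivity and strong sequential randomization, $\theta$
is the causal parameter \citep[Theorem~1 and Proposition~1]{diaz2026}.
We use this fact only to interpret $\theta$.

\section{Optimality theory}\label{sec:opt}

Let $\eta=(g_k,m_k)_{k=1}^\tau$, and let $\eta'=(g_k',m_k')_{k=1}^\tau$
be any working value for which the ratios below are defined. Obtain
$q_k'$ from $m_k'$ as in \eqref{eq:q}, with $q'_{\tau+1}=Y$. The
functions $m_k'$ need not satisfy any relation like \eqref{eq:m}.

The distribution $\P$ does not determine $m_k$ at treatments of
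conditional probability zero. We therefore use \eqref{eq:m} where
$g_k(a_k\mid h_k)>0$, and complete the definition by
\begin{equation}\label{eq:conv}
  m_k(\bar s_k,a_k,h_k)=m_k'(\bar s_k,a_k,h_k)
  \quad\text{if } g_k(a_k\mid h_k)=0.
\end{equation}
This choice restricts neither $\P$ nor $\eta'$, and it has no effect on
any quantity that $\P$ and $\eta'$ determine. Supplementary Materials
\S\ref{sm:support} shows why a choice must be made if the expansion is
to hold for every $\eta'$.

Fix $t$ and $\bar s_t$. We abbreviate $m_k(\bar s_k,A_k,H_k)$ to $m_k$,
$q_k(\bar s_{k-1},A_k,H_k)$ to $q_k$, and $d_k(\bar s_k,H_k)$ to $d_k$,
and likewise with primes. For $k>t$, let
$D_{t,k}=\one\{A_{t+1}=d_{t+1},\ldots,A_k=d_k\}$, and define the true
one-step weight and the working cumulative weight by
\[
  w_k=\one\{A_k=d_k\}\frac{g_k(s_k\mid H_k)}{g_k(A_k\mid H_k)},
  \qquad
  W_k'=D_{t,k}\prod_{u=t+1}^k\frac{g_u'(s_u\mid H_u)}{g_u'(A_u\mid H_u)},
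\]
with $W_t'=1$. The pseudo-outcome and the integrand of the remainder
are
\begin{align}
  \varphi_{t+1}(\eta')
  &=q'_{t+1}+\sum_{k=t+1}^\tau\sums W_k'\,(q'_{k+1}-m_k'),\label{eq:phi}\\
  R_t
  &=\sum_{k=t+1}^\tau\sums (W_k'-W'_{k-1}w_k)(m_k'-m_k).\label{eq:R}
\end{align}
Let $\rem_t(\bar s_t,a_t,h_t;\eta')$ be the sum of the expectations of
the terms in \eqref{eq:R} given $A_t=a_t$, $H_t=h_t$. This is exactly
the remainder in equation (2) of \citet{diaz2026}, since
\begin{equation}\label{eq:match}
  W_k'-W'_{k-1}w_k=D_{t,k}
  \left\{\prod_{u=t+1}^{k-1}\frac{g_u'(s_u\mid H_u)}{g_u'(A_u\mid H_u)}\right\}
  \left\{\frac{g_k'(s_k\mid H_k)}{g_k'(A_k\mid H_k)}
    -\frac{g_k(s_k\mid H_k)}{g_k(A_k\mid H_k)}\right\}.
\end{equation}
Those authors leave the convergence of sums and expectations implicit.
We spell it out as follows.

\begin{assumption}[Absolute convergence]\label{ass:conv}
  Given $A_t=a_t$, $H_t=h_t$, the expectation of
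  $\varphi_{t+1}(\eta')$ and the sum of expectations defining $\rem_t$
  converge absolutely. If some treatment has infinite support, then
  also, almost surely for $k=t,\ldots,\tau$,
  \begin{equation}\label{eq:series}
    \sums W_k'\bigl\{|m_k'|+\E(|q_{k+1}|\mid A_k,H_k)
    +\E(|q'_{k+1}|\mid H_{k+1})\bigr\}<\infty,
  \end{equation}
  where $|m_k'|$ is omitted for $k=t$.
\end{assumption}

For finite supports, the assumption says only that the terms of the
theorem exist. Condition \eqref{eq:series} holds if $Y$ and the $m_k'$
are bounded. It also holds if the weighted sums of $m_k'$, $q_{k+1}$
and $q'_{k+1}$ separately have absolutely convergent expectations,
which the recursive proof takes for granted.

\begin{theorem}[Conditional von Mises expansion]\label{theo:main}
  Let $t\in\{0,\ldots,\tau\}$, and let $g_t(a_t\mid h_t)>0$ if $t>0$.
  For every $\bar s_t$ and every $\eta'$ satisfying
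  Assumption~\ref{ass:conv},
  \begin{equation}\label{eq:main}
    m_t(\bar s_t,a_t,h_t)
    =\E\{\varphi_{t+1}(\eta')\mid A_t=a_t,H_t=h_t\}
    +\rem_t(\bar s_t,a_t,h_t;\eta').
  \end{equation}
\end{theorem}

The proof is in Supplementary Materials \S\ref{sm:main}. To see the
idea, take $\tau=2$ and $t=0$, and let
$\tilde q_k=q_k'+\sum_{s_k}w_k(m_k-m_k')$. Adding \eqref{eq:phi} and
\eqref{eq:R} gives
\[
  \varphi_1(\eta')+R_0
  =\tilde q_1+\sum_{s_1}W_1'(\tilde q_2-m_1)+\sum_{s_1,s_2}W_2'(Y-m_2).
\]
Because $\tilde q_k$ corrects $q_k'$ using the true weight, it has the
same mean as $q_k$ given $H_k$. The first term therefore has mean
$\theta$, and the other two have mean zero whatever the working
weights are.

Sequential double robustness is immediate. If $g_k'=g_k$ or
$m_k'=m_k$ at each $k>t$, then $R_t=0$ by \eqref{eq:R} and
\eqref{eq:match}, so $\varphi_{t+1}(\eta')$ is conditionally unbiased
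for $m_t$. The case $t=0$ also gives the following result, proved in
Supplementary Materials \S\ref{sm:eif}. Write $\theta^+$ for the value
of $\theta$ when $Y$ is replaced by $|Y|$.

\begin{coro}[Efficient influence function]\label{coro:eif}
  Suppose that positivity holds, $\theta^+<\infty$, and
  $\varphi_1(\eta)\in L_2(\P)$. Then $\varphi_1(\eta)-\theta$ is the
  efficient influence function of $\theta$ in the nonparametric model.
\end{coro}

\section{Conclusion}

The expansion follows from one rearrangement and one change of
measure. The change of measure is itself the case $\tau=1$,
$g_1'=g_1$ of the theorem, so passing from one timepoint to many costs
only the rearrangement. The asymptotic theory for the estimators of
\citet{diaz2026} uses the expansion through its statement and carries
over unchanged.

The proof never uses the product form of $W_k'$, only that it is a
nonnegative function of $(\bar s_k,A_k,H_k)$ with $W_t'=1$. Hence
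\eqref{eq:main} also holds for truncated cumulative weights, with the
remainder given by \eqref{eq:R}. Like the original theorem, our result
concerns discrete treatments, and we have not addressed continuous
ones.

\section*{Disclosure of AI use}
This paper, including its proofs, was written by an AI system.

\begin{thebibliography}{99}

\bibitem[Chernozhukov et~al.(2022)]{chernozhukov2022}
V.~Chernozhukov, W.~K. Newey, R.~Singh, and V.~Syrgkanis.
Automatic debiased machine learning for dynamic treatment effects and
general nested functionals. arXiv:2203.13887, 2022. Version of July 2026.

\bibitem[D\'iaz and van~der Laan(2012)]{diaz2012}
I.~D\'iaz and M.~J. van~der Laan.
Population intervention causal effects based on stochastic interventions.
\emph{Biometrics}, 68:541--549, 2012.

\bibitem[D\'iaz et~al.(2023)]{diaz2023}
I.~D\'iaz, N.~Williams, K.~L. Hoffman, and E.~J. Schenck.
Nonparametric causal effects based on longitudinal modified treatment
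policies. \emph{Journal of the American Statistical Association},
118:846--857, 2023. arXiv:2006.01366.

\bibitem[D\'iaz et~al.(2026)]{diaz2026}
I.~D\'iaz, N.~T. Williams, P.~Morzywo{\l}ek, and K.~E. Rudolph.
Modified treatment policies that depend on the sequence of natural
treatment values. arXiv:2605.24167, 2026. Version of November 3, 2026.

\bibitem[Haneuse and Rotnitzky(2013)]{haneuse2013}
S.~Haneuse and A.~Rotnitzky.
Estimation of the effect of interventions that modify the received
treatment. \emph{Statistics in Medicine}, 32:5260--5277, 2013.

\bibitem[Luedtke et~al.(2017)]{luedtke2017}
A.~R. Luedtke, O.~Sofrygin, M.~J. van~der Laan, and M.~Carone.
Sequential double robustness in right-censored longitudinal models.
arXiv:1705.02459, 2017.

\bibitem[Munos et~al.(2016)]{munos2016}
R.~Munos, T.~Stepleton, A.~Harutyunyan, and M.~G. Bellemare.
Safe and efficient off-policy reinforcement learning.
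In \emph{Advances in Neural Information Processing Systems 29}, 2016.
arXiv:1606.02647.

\bibitem[Richardson and Robins(2013)]{richardson2013}
T.~S. Richardson and J.~M. Robins.
Single world intervention graphs (SWIGs): a unification of the
counterfactual and graphical approaches to causality. Working Paper 128,
Center for Statistics and the Social Sciences, University of Washington, 2013.

\bibitem[Robins et~al.(1994)]{robins1994}
J.~M. Robins, A.~Rotnitzky, and L.~P. Zhao.
Estimation of regression coefficients when some regressors are not always
observed. \emph{Journal of the American Statistical Association},
89:846--866, 1994.

\bibitem[Rotnitzky et~al.(2017)]{rotnitzky2017}
A.~Rotnitzky, J.~M. Robins, and L.~Babino.
On the multiply robust estimation of the mean of the g-functional.
arXiv:1705.08582, 2017.

\bibitem[van~der Laan and Gruber(2012)]{vanderlaan2012}
M.~J. van~der Laan and S.~Gruber.
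Targeted minimum loss based estimation of causal effects of multiple time
point interventions. \emph{International Journal of Biostatistics}, 8(1), 2012.

\bibitem[van~der Vaart(1998)]{vandervaart1998}
A.~W. van~der Vaart. \emph{Asymptotic Statistics}.
Cambridge University Press, 1998.

\bibitem[Young et~al.(2014)]{young2014}
J.~G. Young, M.~A. Hern\'an, and J.~M. Robins.
Identification, estimation and approximation of risk under interventions
that depend on the natural value of treatment using observational data.
\emph{Epidemiologic Methods}, 3:1--19, 2014.

\end{thebibliography}

\clearpage
\section*{Supplementary Materials}
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\theequation}{SM\arabic{equation}}
\renewcommand{\theexample}{SM\arabic{example}}

\section{Sequential double robustness (Theorem~\ref{theo:main})}\label{sm:main}

\begin{proof}
  Let $\tilde q_k=q_k'+\sum_{s_k}w_k(m_k-m_k')$ for $t<k\le\tau$, and
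  let $\tilde q_{\tau+1}=Y$. Add \eqref{eq:R} to \eqref{eq:phi}. The
  terms $W_k'(m_k'-m_k)$ turn each $m_k'$ into $m_k$. The remaining
  terms $W'_{k-1}w_k(m_k-m_k')$, summed over $s_k$, turn each
  $W'_{k-1}q_k'$ into $W'_{k-1}\tilde q_k$. Hence
  \begin{equation}\label{eq:key}
    \varphi_{t+1}(\eta')+R_t-m_t
    =\sum_{k=t}^\tau\sums W_k'\,(\tilde q_{k+1}-m_k).
  \end{equation}
  Given $H_k$, the event $A_k=d_k$ has probability $g_k(d_k\mid H_k)$,
  which cancels the denominator of $w_k$. Together with \eqref{eq:q},
  this gives
  \begin{equation}\label{eq:com}
    \E\Bigl\{\sum_{s_k}w_k(m_k-m_k')\Bigm| H_k\Bigr\}
    =\sum_{s_k}g_k(s_k\mid H_k)\,(m_k-m_k')(\bar s_k,d_k,H_k)
    =\E(q_k-q_k'\mid H_k),
  \end{equation}
  where terms with $g_k(d_k\mid H_k)=0$ vanish in the middle sum by
  \eqref{eq:conv}.

  Thus $\E(\tilde q_{k+1}\mid H_{k+1})=\E(q_{k+1}\mid H_{k+1})$, which
  is trivial for $k=\tau$. By \eqref{eq:m}, the mean of this variable
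  given $(A_k,H_k)$ is $m_k$. As $W_k'$ depends on the data only
  through $(A_k,H_k)$, the $k$th summand of \eqref{eq:key} vanishes
  when $A_{k+1}$ and then $L_{k+1}$ are integrated out. The left side
  of \eqref{eq:key} is integrable given $A_t=a_t$, $H_t=h_t$, so by
  Fubini's theorem its conditional mean is obtained by integrating out
  $Y,A_\tau,L_\tau,\ldots,A_{t+1},L_{t+1}$ in this order. The result is
  zero, which is \eqref{eq:main}.
\end{proof}

\paragraph{Infinite supports.}
When the sums over $\bar s_{(t+1):k}$ are infinite, \eqref{eq:series}
justifies rearranging and integrating them term by term. Indeed, it
shows that $\sum W_k'|m_k'|$ and $\sum W_k'|m_k|$ are finite, and that
$\sum W_k'|q_{k+1}|$ has finite mean given $(A_k,H_k)$, hence also
given $H_{k+1}$, almost surely. It also shows that
$\sum W_k'|q'_{k+1}|$ has finite mean given $H_{k+1}$. By
\eqref{eq:com} with absolute values, the same is then true of
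$\sum W_k'\sum_{s_{k+1}}w_{k+1}|m_{k+1}-m'_{k+1}|$ for $k<\tau$.

\section{Efficient influence function (Corollary~\ref{coro:eif})}\label{sm:eif}

As in the last step of the proof in \citet{diaz2026}, we apply the
expansion along a submodel. We include the bound showing that the
remainder has derivative zero.

\begin{proof}
  Let $\dd\P_\epsilon=(1+\epsilon b)\,\dd\P$, where $b$ is bounded with
  mean zero and $|\epsilon|$ is small. The scores $b$ are dense in the
  nonparametric tangent space, which consists of all mean-zero
  elements of $L_2(\P)$ \citep[Example~25.16]{vandervaart1998}. We
  apply Theorem~\ref{theo:main} to $\P_\epsilon$ with $t=0$ and
  $\eta'=\eta$. Set all regressions to zero at treatments of
  conditional probability zero. These treatments are the same under
  $\P$ and $\P_\epsilon$, so \eqref{eq:conv} holds, and by positivity
  the choice does not affect $\theta(\P_\epsilon)$.

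  Let $W_k=w_1\cdots w_k$ and $W_0=1$, and let $m_k^+$ and $q_k^+$ be
  the regressions under $\P$ for the outcome $|Y|$. Equation
  \eqref{eq:com} with $(m_k^+,0)$ in place of $(m_k,m_k')$, followed by
  \eqref{eq:m}, gives
  \begin{equation}\label{eq:plus}
    \sum_{\bar s_k}\E(W_km_k^+)
    =\sum_{\bar s_{k-1}}\E(W_{k-1}q_k^+)
    =\sum_{\bar s_{k-1}}\E(W_{k-1}m_{k-1}^+)=\cdots=\theta^+.
  \end{equation}
  Each kernel of $\P_\epsilon$ is the corresponding kernel of $\P$
  times a ratio of two conditional means of $1+\epsilon b$, and this
  ratio is $1+O(|\epsilon|)$ uniformly. The weight $w_k$ involves two
  kernel values. The regression $m_k$ integrates $Y$ against a product
  of at most $2\tau$ kernels, over the paths that assign only
  treatments of positive conditional probability. Therefore, for a
  constant $C$,
  \[
    |w_{k,\epsilon}-w_k|\le C|\epsilon|\,w_k,
    \qquad
    |m_{k,\epsilon}-m_k|\le C|\epsilon|\,m_k^+ .
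  \]
  These bounds, $|m_k|\le m_k^+$, $\P_\epsilon\le2\P$ and
  \eqref{eq:plus} verify Assumption~\ref{ass:conv}. They also show that
  \[
    |\rem_0|\le\sum_{k=1}^\tau\sum_{\bar s_k}
    \E_\epsilon\bigl(W_{k-1}\,|w_k-w_{k,\epsilon}|\,|m_k-m_{k,\epsilon}|\bigr)
    \le 2C^2\tau\theta^+\epsilon^2 .
  \]
  Theorem~\ref{theo:main} now yields
  \[
    \theta(\P_\epsilon)
    =\E\{\varphi_1(\eta)\}+\epsilon\,\E\{\varphi_1(\eta)\,b\}+O(\epsilon^2).
  \]
  Hence $\E\{\varphi_1(\eta)\}=\theta$, and the derivative at
  $\epsilon=0$ is $\E[\{\varphi_1(\eta)-\theta\}b]$. So
  $\varphi_1(\eta)-\theta$ is a gradient lying in the tangent space,
  that is, the efficient influence function.
\end{proof}

\section{Regression values outside the support}\label{sm:support}

Unfolding \eqref{eq:m} and \eqref{eq:q} writes
$m_k(\bar s_k,a_k,h_k)$ as the mean outcome when the policy is
continued from $(\bar s_k,a_k,h_k)$, provided the continuation almost
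surely assigns no treatment of conditional probability zero. Under
positivity, \eqref{eq:conv} therefore affects neither $\theta$ nor the
regressions along almost every path that the policy generates.
However, a working mass function $g_k'$ may give weight to natural
values that are impossible under $\P$. Positivity says nothing about
paths through such values, and the remainder can then depend on
regression values that $\P$ leaves undetermined.

\begin{example}[Impossible natural values]
  Let $\tau=2$, $L_1\sim\text{Bernoulli}(1/2)$, $A_1=A_2=L_1$ and
  $Y=0$, with $L_2$ empty. The policy $d_1=l_1$, $d_2=s_1$ satisfies
  positivity, and $\theta=0$. Take $g_1'\equiv1/2$, $g_2'=g_2$ and
  $m_1'=m_2'=0$, so that $\varphi_1(\eta')=0$. Suppose $m_2$ is given
  the value $c$ where $a_2\ne l_1$. Then
  $m_1=c\,\one\{s_1\ne L_1\}$ and $W_1'-w_1=\one\{s_1\ne L_1\}$, so
  $\rem_0=-c$. The expansion holds only for $c=0$, which is the value
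  prescribed by \eqref{eq:conv}.
\end{example}

\end{document}
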